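# Optimal Rates for Computing Systemic Shortfall Risk Allocations from Evaluations of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate shortfall risk measure prescribes the cheapest allocation of capital that makes a system of $d$ institutions acceptable. Stochastic algorithms compute it at the Monte Carlo rate, and one may hope to do better by variance reduction. We determine how much better when the law of the risks is known, the loss function is a black box, and only the $n$ evaluations of the loss and its gradient are charged. We consider risks in $[-1,1]^d$ and normalized, permutation invariant convex losses with partial derivatives in $[1/2,2]$. Errors are measured in cost and acceptability, per institution. For all $n,d\ge2$, the least worst-case error of a randomized algorithm is, up to universal constants,
$$\frac{\min\{1,\sqrt d\,\delta\}}{\sqrt n},\qquad\text{where}\quad \delta=\frac{n^{-2/d}}{\min(d,\log n)^2},$$
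and that of a deterministic algorithm is $\delta$. In this model the rate $n^{-1/2}$ is therefore optimal precisely when $\log n=O(d^{1/4})$. In fixed dimension it can be improved to $n^{-1/2-2/d}$ and no further.

## Introduction

Armenti, Crépey, Drapeau and Papapantoleon (2018) measure the risk of a system with losses $X=(X_1,\dots,X_d)$ by
$$R(X)=\inf\Big\{\sum_i m_i:\ E[l(X-m)]\le0\Big\},$$
where $l$ is convex and increasing. They show that this multivariate shortfall risk measure (MSRM) has an optimal allocation when $l$ is permutation invariant. Kaakaï, Matoussi and Tamtalini (2022) compute the allocation with a projected Robbins–Monro (RM) algorithm. They prove convergence and central limit theorems, with best rate $n^{-1/2}$, and propose adaptive importance sampling to reduce the variance. Ben Hammouda and Nguyen (2026) obtain faster rates by randomized quasi-Monte Carlo when the Fourier transforms of the loss and of the law are available.

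We ask how far such improvements can go when $l$ can only be evaluated, as in the RM algorithm. Importance sampling uses the law of $X$, so a lower bound that covers it must give this law to the algorithm. The usual bounds for stochastic optimization (Agarwal, Bartlett, Ravikumar and Wainwright, 2012) hide the answer in the law. Those for finite sums (Woodworth and Srebro, 2016) choose the summands freely, in high dimension. Here every summand is a translate of one symmetric convex function.

The closest earlier results concern integration. Katscher, Novak and Petras (1996) found the optimal orders for convex integrands in fixed dimension: $n^{-2/d}$ for deterministic methods and $n^{-1/2-2/d}$ for randomized ones. Hinrichs, Novak and Woźniakowski (2011) showed that deterministic methods need a number of evaluations exponential in $d$. In certain Hilbert spaces, permutation invariance is known to remove such a dependence (Nuyens, Suryanarayana and Weimar, 2016). For stochastic approximation, the recent preprint arXiv:2612.30759 also charges only evaluations, and obtains the optimal rate $n^{-1/2-1/d}$ under Lipschitz assumptions.

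In this paper we find the optimal error for the MSRM allocation, under the boundedness assumptions of Section 1, with constants that depend on neither $n$ nor $d$. Uniformity in $d$ reveals a threshold. No method improves on $n^{-1/2}$ by more than a constant factor while $\log n\le d^{1/4}$. Beyond that point, and until $\log n=d$, the best possible gain has order $(\log n)^2/\sqrt d$. The hard instances are smooth and strictly convex, and satisfy the standing assumptions of Kaakaï et al.

Section 1 describes the model. Section 2 states the lower and upper bounds and then proves them. Section 3 works out two regimes, and the Appendix recalls the classical results that we use.

## 1 About Shortfall Allocations and Their Computation

On $\mathbb R^d$ we use the normalized scalar product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and its norm $\|\cdot\|$, and we put $\bar x=\langle\mathbf 1,x\rangle$. The usual Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$. The nondecreasing rearrangement of $x$ is $x^\uparrow$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

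**Definition 1.1** (Armenti et al., 2018). A function $l:\mathbb R^d\to\mathbb R$ is a *loss function* if it is increasing and convex, $\inf l<0$, and $l(x)-\sum_ix_i$ is bounded below.

We work throughout under the following assumption.

$(\mathcal A_b)$

- i. $l$ is a permutation invariant loss function of class $C^1$;
- ii. $\frac12\le\partial_il\le2$ for all $i$, and $|l(0)|\le d$;
- iii. $X\in[-1,1]^d$.

**Example 1.** Let $\varphi$ be convex and $C^1$ on $\mathbb R$, with $\varphi(0)=0$, $\varphi'(0)=1$ and $\frac12\le\varphi'\le2$. The losses $\sum_i\varphi(x_i)$, $d\varphi(\bar x)$ and $\frac1d\sum_{i,j}\varphi(\frac{x_i+x_j}2)$ satisfy i and ii, as do their mixtures.

We express all quantities per institution:
$$\ell=l/d,\qquad f(m)=E[\ell(X-m)],\qquad r=R(X)/d.$$
The ordinary gradient $\nabla l$ is the gradient of $\ell$ for $\langle\cdot,\cdot\rangle$. All other gradients are taken for $\langle\cdot,\cdot\rangle$.

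**Definition 1.2.** The *error* of an allocation $m$ is $\operatorname{err}(m)=\max\{\bar m-r,\ f(m)\}$.

The error is small when $m$ is nearly acceptable and costs little more than necessary. Put $K=[-5,5]^d$ and $\Phi(m)=\bar m+4f(m)^+$.

**Lemma 1.3.** *There are $m^*\in K$ and $\lambda^*\in[\frac12,2]$ with $\bar m^*=r$, $f(m^*)=0$ and*
$$\bar m-r+\lambda^*f(m)\ge0\qquad\text{for all }m.\tag{1.1}$$
*Consequently $\min_K\Phi=r$, and*
$$\operatorname{err}(m)\le\Phi(m)-r,\qquad \tfrac12|\bar m-r|\le\operatorname{err}(m)\le2\|m-m^*\|.$$

*Proof.* Among the acceptable allocations with a given sum, take the one of least norm. Suppose that $m_i-m_j>2$, and move the amount $(m_i-m_j-2)/2$ from $i$ to $j$. This replaces $X-m$ by a convex combination of itself and its transposition. Acceptability is preserved and the norm decreases, a contradiction. Hence $\max m_i-\min m_i\le2$.

Now subtract a nonnegative multiple of $\mathbf 1$ to obtain $f(m)=0$. By ii and iii, $\min m_i\le3$ and $\max m_i\ge-3$, so $m\in K$. The infimum is therefore attained at some $m^*\in K$ with $f(m^*)=0$. The Kuhn–Tucker condition $\lambda^*E[\nabla l(X-m^*)]=\mathbf 1$ gives $\lambda^*\in[\frac12,2]$ and, by convexity, (1.1). The other claims follow from $\bar m-r\ge-2f(m)^+$ and $\|\nabla f\|\le2$. ∎

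**Definition 1.4.** An *algorithm with budget $n$* is given the law of $X$. It chooses $n$ points of $\mathbb R^d$ adaptively, learns $l$ and $\nabla l$ at each of them, and returns an allocation $\hat m$. We write $e^{\rm det}(n,d)$ for the infimum of the $\varepsilon$ such that some deterministic algorithm achieves $\operatorname{err}(\hat m)\le\varepsilon$ on every instance satisfying $(\mathcal A_b)$. The quantity $e^{\rm ran}(n,d)$ is defined in the same way for measurable randomized algorithms, which must succeed with probability at least $95\%$ on each instance.

**Comment:** Arithmetic, simulation and the integration of known functions are free. The model contains RM algorithms, sample average approximation, importance sampling, control variates and quasi-Monte Carlo, whenever they access the loss through its values and gradients. It does not contain methods that use a formula for $l$.

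## 2 Optimal Algorithms for Multivariate Shortfall Risk

### 2.1 Main Results

For $n,d\ge2$, let
$$\delta=\delta(n,d)=\frac{n^{-2/d}}{\min(d,\log n)^2}.$$

**Theorem 2.1** (Lower bounds). *For all $n,d\ge2$,*
$$e^{\rm ran}(n,d)\ge c\,\frac{\min\{1,\sqrt d\,\delta\}}{\sqrt n},\qquad e^{\rm det}(n,d)\ge c\,\delta .$$
*Given $n$ and $d$, each bound already holds for one law of $X$ and a finite family of $C^\infty$ losses that satisfy $(\mathcal A_b)$ and have positive definite Hessians.*

**Theorem 2.2** (Upper bounds). *For all $n,d\ge2$,*
$$e^{\rm ran}(n,d)\le C\,\frac{\min\{1,\sqrt d\,\delta\}}{\sqrt n},\qquad e^{\rm det}(n,d)\le C\,\delta .$$

**Remark 2.3.**

1. In the hard instances $X$ is bounded and $l$ is smooth and strictly convex. They therefore satisfy the assumptions $(\mathcal A'_l)$, $(\mathcal A_{a.s.})$ and $(\mathcal A_{a.n.})$ of Kaakaï et al. By Lemma 1.3, the lower bounds also hold for the distance $\|\hat m-m^*\|$ to the unique optimal allocation.
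2. By the same lemma, the upper bounds also hold for the estimation of $R(X)/d$. We make no claim of a lower bound for that number alone.
3. The bounds are worst-case, and the hard instances depend on $n$. The upper bounds count evaluations and do not bound the running time.

### 2.2 Proof of Theorem 2.1

We build a loss with one hidden kink near each of $N\asymp n$ scenarios. The scenarios are divided into $J$ groups, and each group governs one direction in the space of allocations. A good allocation must guess on which side most kinks of each group lie. Local perturbations of a paraboloid are a classical device for convex functions. Here they must also respect the symmetry, and they must remain active while the allocation moves in all $J$ directions at once.

Increasing $n$ if necessary, we assume $n\ge21$. We distinguish **Case I**, $d\le\log n$, from **Case II**, $d>\log n$. In Case II we have $d\ge4$.

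**Directions.** Let $p=\max(1,\lfloor d/4\rfloor)$, so that $p\ge d/7$. Let $u\in\mathbb R^d$ equal $-1$ on the first $p$ coordinates, $+1$ on the last $p$, and $0$ on the others. We call these the bottom, top and middle coordinates. Fix an integer $J$ with
$$1\le J\le J_0:=\min\{n,\max(1,\lfloor p/100\rfloor)\},$$
and put $N=4J\lceil800n/J\rceil$. Then $3200n\le N\le3204n$.

The next lemma is a standard Kashin-type property of random signs.

**Lemma 2.4.** *There are rearrangements $v_1,\dots,v_J$ of $u$, vanishing on the middle coordinates, with the following property. For every $t\in\mathbb R^J$ there is $y\in\mathbb R^d$, vanishing on the middle coordinates, such that*
$$\bar y=0,\qquad\langle v_j,y\rangle=t_j\ \text{ for all }j,\qquad|y|_\infty\le11|t|_2.$$

*Proof.* There is a $p\times J$ sign matrix $A$ with $\frac1p\sum_i|(Aa)_i|\ge|a|_2/3$ for all $a$. For $J=1$ this is clear. Otherwise $J\le p/100$, and it follows from Lemma 4.1 because $1/\sqrt3-1/5>1/3$.

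Comparing support functions shows that $\{p^{-1}A^\top y_0:|y_0|_\infty\le1\}$ contains the Euclidean ball of radius $1/3$. Let $A_j$ be the $j$th column, and take $v_j=(-A_j,0,A_j)$ and $y=(-y_0,0,y_0)$. Then $\langle v_j,y\rangle=\frac2d(A^\top y_0)_j$. So $t$ is reached with $|y_0|_\infty\le\frac{3d}{2p}|t|_2\le11|t|_2$. ∎

**Scenarios.** We choose consecutive blocks of coordinates $I_1,\dots,I_k$, each of size at least $d/(4k)$.

- In Case I, $k=d$ and the blocks are singletons.
- In Case II, $k=\lceil\frac12\log n\rceil$ and the blocks divide the middle coordinates as evenly as possible.

Put
$$z^0=\tfrac3{10}u+\frac1{20k}\sum_{i=1}^k(i-i_0)\mathbf 1_{I_i},$$
with $i_0\in[1,k]$ chosen so that $\bar z^0=0$. In both cases the middle coordinates of $z^0$ sum to zero, and its top and bottom means are opposite.

A Euclidean ball of radius $\frac15\sqrt kN^{-1/k}$ in $\mathbb R^k$ has volume less than $1/N$. Choose pairs $\pm w$ in $[-\frac12,\frac12]^k$ greedily, outside the balls of this radius around $0$ and around the earlier points. This gives a symmetric set $\mathcal W$ of $N$ points whose mutual distances are at least that radius. Let
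$$\mathcal Z=\Big\{z^0+\frac1{40k}\sum_iw_i\mathbf 1_{I_i}:\ w\in\mathcal W\Big\},\qquad h=\frac{N^{-1/k}}{400k}.$$
Then $h^2\asymp\delta$. Each $z\in\mathcal Z$ increases by at least $1/(40k)$ from one block to the next. For distinct $z,z'\in\mathcal Z$,
$$|z-\tfrac3{10}u|_\infty\le\tfrac1{20},\qquad\|z-z'\|\ge h.\tag{2.1}$$

Split $\mathcal Z$ into $2J$ sets $G_j^+,G_j^-$ of equal size, each symmetric about $z^0$. Put $G_j=G_j^+\cup G_j^-$, and $\chi_z=\pm1$ for $z\in G_j^\pm$. The law of $X$ is as follows. Draw $z$ uniformly from $\mathcal Z$. If $z\in G_j$, draw a permutation $\pi$ uniformly among those with $\pi u=\chi_zv_j$. Set $X=\pi z$.

**Losses.** The range $\tau$ and the slope $s$ of the kinks are
$$\tau=\frac h{50\sqrt J},\ \ s=J\tau\quad\text{(Case I)},\qquad\tau=\min\Big\{h^2,\frac1{100\sqrt J}\Big\},\ \ s=\frac1{20}\quad\text{(Case II)}.$$
Let $\kappa=s/\tau$. In both cases, for $z\in\mathcal Z$,
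$$s\le\tfrac1{20},\qquad s\tau\le\tfrac1{20}h^2,\qquad\kappa|\langle u,z-z^0\rangle|\le\tfrac1{20}.\tag{2.2}$$
Indeed, the last quantity is at most $J/(80d)$ in Case I and vanishes in Case II.

Let $\Omega=\{\pm(\frac12+\frac i{2N}):1\le i\le N\}$. For $z\in\mathcal Z$ and $\theta\in\Omega$, define
$$q(x)=\bar x+\tfrac12\|x\|^2+\tfrac\kappa2\langle u,x-z^0\rangle^2,\qquad q_0=\frac1N\sum_{z\in\mathcal Z}q(z),$$
$$\phi_{z,\theta}(x)=q(z)+\langle\nabla q(z),x-z\rangle+s\,\big|\chi_z\langle u,z-x\rangle-\tau\theta\big|.$$
For $\omega\in\Omega^{\mathcal Z}$, put
$$\ell^0_\omega(x)=\max\Big\{\bar x-\tfrac12,\ \max_{z\in\mathcal Z}\phi_{z,\omega_z}(x^\uparrow)\Big\}-q_0,$$
$$\ell_\omega(x)=E[\ell^0_\omega(x+\eta\zeta)]+\frac\eta d\sum_i\sqrt{1+x_i^2},\qquad\eta=\frac{s\tau}{10^4N}.$$
Here $\zeta$ has i.i.d. coordinates with an even $C^\infty$ density supported in $[-1,1]$.

**Lemma 2.5.** *The loss $l_\omega=d\,\ell_\omega$ and the vector $X$ satisfy $(\mathcal A_b)$, and $l_\omega$ is $C^\infty$ with positive definite Hessian. Moreover $\ell_\omega\ge\ell_\omega^0$ everywhere, and $\ell_\omega\le\ell^0_\omega+3\eta$ on $[-1,1]^d$.*

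*Proof.* By (2.2), $\phi_{z,\theta}$ is the maximum of two affine functions with slopes of the form $g=\mathbf 1+z+\beta u$, where $|\beta|\le\frac1{10}$. By (2.1), such a $g$ is nondecreasing and has entries in $[0.55,1.45]$. The rearrangement inequality gives
$$\phi_{z,\theta}(x^\uparrow)=\max_\pi\phi_{z,\theta}(\pi x).\tag{2.3}$$
Thus $\ell^0_\omega$ is convex and permutation invariant, has slopes in $[0.55,1.45]^d$, and is at least $\bar x-\frac12-q_0$.

We have $q(z)\le0.1$, $q_0\ge0$ and $|z|_\infty\le0.35$. Hence $\phi_{z,\theta}(0)\le0.1+s\tau+1.45\cdot0.35<0.7$, and $|\ell^0_\omega(0)|\le0.7$. The claims for $\ell_\omega$ follow from these bounds, Jensen's inequality and $\eta<0.01$. ∎

The next proposition relates the error to the hidden signs. Let $\sigma_z=\operatorname{sign}\omega_z$ and $S_j=\sum_{z\in G_j}\sigma_z$. For an allocation $m$, let $\hat\sigma_j\in\{\pm1\}$ be the sign of $\langle v_j,m\rangle$, with $\operatorname{sign}0=1$. Put
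$$W(m)=\frac12\sum_{j=1}^J\big(|S_j|-\hat\sigma_jS_j\big).$$

**Proposition 2.6.** *For the loss $l_\omega$ and every $m\in\mathbb R^d$,*
$$\operatorname{err}(m)\ge\frac{s\tau}{4N}\Big(W(m)-\frac1{100}\Big).$$

*Proof.* Define
$$\psi_j(t)=\sum_{z\in G_j}|t-\tau\omega_z|,\qquad\Psi(m)=\frac sN\sum_j\psi_j(\langle v_j,m\rangle),\qquad\Psi^*=\frac sN\sum_j\min\psi_j.$$
Note that $0\le\Psi^*\le s\tau$.

*Step 1: a lower bound for $f$.* Given that $z\in G_j^\pm$, the permutation $\pi$ is independent of $z$, and $\nabla q(z)$ has mean $\mathbf 1+z^0$. So $\pi\nabla q(z)$ has conditional mean $\mathbf 1\pm z_+v_j$, where $z_+$ is the top mean of $z^0$. Averaging over the two signs gives $E[\pi\nabla q(z)]=\mathbf 1$. By (2.3),
$$f(m)\ge E[\phi_{z,\omega_z}(z-\pi^{-1}m)]-q_0=\Psi(m)-\bar m.\tag{2.4}$$

*Step 2: an upper bound for $r$.* Choose a minimizer $t_j\in[-\tau,\tau]$ of each $\psi_j$. Take $y$ from Lemma 2.4, and let $m^\omega=y+\Psi^*\mathbf 1$. Fix a possible pair $(z,\pi)$, and write $\xi=-\pi^{-1}m^\omega$ and $x=z+\xi$. Then $|\langle u,\xi\rangle|\le\tau$. We claim that
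$$\ell^0_\omega(x)=\phi_{z,\omega_z}(x)-q_0.\tag{2.5}$$

First, sorting $x$ changes none of the values $\phi_{z',\theta}(x)$. In Case I, $|y|_\infty\le0.22h$, while successive coordinates of $z$ differ by at least $10h$. So $x$ is already sorted. In Case II, $|y|_\infty\le0.11$ and $\pi^{-1}y$ vanishes on the middle coordinates. Sorting then only permutes the bottom coordinates among themselves and the top ones among themselves. Every slope $g$ is constant on each of these two sets.

Next let $z'\ne z$, and put $\Delta=z-z'$ and $\alpha=\langle u,\Delta\rangle$. We have $|\langle\Delta,\xi\rangle|\le\frac h4\|\Delta\|$. In Case I this holds because $\|\xi\|\le h/4$. In Case II it holds because $\Delta$ and $\pi^{-1}y$ have disjoint supports and $\Psi^*\le h/4$. Expanding the quadratic $q$, and using (2.1) and (2.2), we get
$$\begin{aligned}\phi_{z,\omega_z}(x)-\phi_{z',\omega_{z'}}(x)&\ge\tfrac12\|\Delta\|^2+\langle\Delta,\xi\rangle+\tfrac\kappa2\alpha^2+\kappa\alpha\langle u,\xi\rangle-s(|\alpha|+2\tau)\\&\ge\tfrac14h^2+\tfrac\kappa2\alpha^2-2s|\alpha|-2s\tau\\&\ge\tfrac14h^2-4s\tau\ \ge\ 0.\end{aligned}$$
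Finally, $\phi_{z,\omega_z}(x)\ge q(x)-\frac12\|\xi\|^2-\frac12s\tau\ge\bar x-\frac12$. This proves (2.5).

By (2.5) and the equality in (2.4), $E[\ell^0_\omega(X-m^\omega)]=0$. Lemma 2.5 gives $f(m^\omega)\le3\eta$. So $m^\omega+6\eta\mathbf 1$ is acceptable, and $r\le\Psi^*+6\eta$.

*Step 3: conclusion.* The first two steps give
$$2\operatorname{err}(m)\ge\bar m-r+f(m)\ge\Psi(m)-\Psi^*-6\eta.$$
On $[-\tau/2,\tau/2]$ we have $\psi_j(t)=\psi_j(0)-tS_j$. If $\hat\sigma_jS_j<0$, convexity therefore yields
$$\psi_j(\langle v_j,m\rangle)\ge\psi_j(0)\ge\min\psi_j+\tfrac\tau2|S_j|.$$
Summing over $j$ gives $\Psi(m)-\Psi^*\ge\frac{s\tau}{2N}W(m)$, and the result follows from the choice of $\eta$. ∎

It remains to bound what an algorithm can learn. A smoothed maximum may reveal many hidden signs at a point where many pieces tie. We gave each kink $2N$ possible positions in order to make such points hard to find.

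**Proposition 2.7.** *Let $\omega$ be uniform on $\Omega^{\mathcal Z}$, and fix a deterministic algorithm with budget $n$. There is a $\sigma$-field $\mathcal F$ that determines the output, given which the $\omega_z$ are independent, and for which $\mu_z=E[\sigma_z\mid\mathcal F]$ satisfies*
$$\sum_zE[\mu_z^2]\le8n.$$

*Proof.* Let $L=|\Omega|=2N$. We simulate each evaluation by tests of the form "is $\omega_z=\theta$?". A test whose answer is already determined is not performed.

For an evaluation at $x$, list the pairs $(z,\theta)$ by decreasing value of $\phi_{z,\theta}(x^\uparrow)$. Go down the list until a true pair is met, and let $V$ be its value. Then test all remaining pairs with value at least $V-6\eta$. Each piece changes by at most $3\eta$ within $|\cdot|_\infty$-distance $2\eta$ of $x$. The answers therefore determine $\ell^0_\omega$ on that neighbourhood, and hence $l_\omega(x)$ and $\nabla l_\omega(x)$.

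Given any history of tests, the $\omega_z$ are independent and uniform on their remaining values. So each test performed succeeds with conditional probability at least $1/L$, and the first phase uses at most $L$ tests on average. Since $6\eta<s\tau/(2N)$, the second phase uses at most two tests for each $z$, hence at most $L$ in all.

Let $\mathcal F$ be generated by the full history, and let $T_z$ count the tests on $z$. We have shown that $\sum_zE[T_z]\le2Ln$.

Each of the first $L/2$ tests on $z$ succeeds with conditional probability at most $2/L$. The probability that one of them succeeds is thus at most $2E[T_z]/L$. If none does, then $|\mu_z|\le2T_z/L$. This is trivial for $T_z\ge L/2$, and otherwise $|\mu_z|\le T_z/(L-T_z)$. Hence $E[\mu_z^2]\le E|\mu_z|\le4E[T_z]/L$, and we sum over $z$. ∎

*Proof of Theorem 2.1.* For the randomized bound, take $J=J_0\asymp\min(n,d)$. Let $\omega$ be uniform, and fix the random seed of the algorithm. For $z\ne z'$, conditional independence gives $E[\mu_z\mu_{z'}]=E[\sigma_z\sigma_{z'}]=0$. By Proposition 2.7 and the Cauchy–Schwarz inequality,
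$$\sum_jE[\hat\sigma_jS_j]\le\sum_jE\Big|\sum_{z\in G_j}\mu_z\Big|\le\sqrt{8Jn}\le0.05\sqrt{JN}.$$
Lemma 4.1 gives $\sum_jE|S_j|\ge\sqrt{JN/3}$. So $W=W(\hat m)$ satisfies $E[W]\ge0.26\sqrt{JN}$. Also $E[W^2]\le J\sum_jE[S_j^2]=JN$. The Paley–Zygmund inequality gives
$$P\big(W\ge0.026\sqrt{JN}\big)\ge0.81\cdot0.26^2>0.054.$$
Average over the seed and apply Proposition 2.6. For some $\omega$, with probability greater than $5\%$,
$$\operatorname{err}(\hat m)\ge c\,s\tau\sqrt{J/n}\ge c'\,n^{-1/2}\min\{1,\sqrt J\,\delta\}.$$
If $d\le n$, then $J\asymp d$ and this is the claim. If $d>n$, then $\sqrt J\,\delta\asymp\sqrt n/\log^2n\ge c$, which again gives the claim.

For the deterministic bound, take $J=1$, so that $s\tau\asymp\delta$. Some history has $\sum_z\mu_z^2\le8n$. For all but at most $8n$ scenarios, both values of $\sigma_z$ are compatible with this history. Give all these scenarios the sign $-\hat\sigma_1$. Then $W\ge N-16n\ge N/2$, and Proposition 2.6 gives $\operatorname{err}(\hat m)\ge c\delta$. ∎

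**Remark 2.8.** The importance sampling scheme of Kaakaï et al. assumes that $X$ has a density. Replacing $X$ by $X+\eta\zeta'$, with $\zeta'$ an independent copy of $\zeta$, increases $f$ by an amount in $[0,2\eta]$. Then $6\eta$ becomes $10\eta$ in the proof of Proposition 2.6, and its conclusion is unchanged. So Theorem 2.1 also holds for a law with a smooth density.

### 2.3 Averaging and a Deterministic Surrogate

The upper bounds use two procedures. The first is the algorithm of Kaakaï et al., with a constant step and with the multiplier update divided by $d$. Let $X^1,X^2,\dots$ be independent copies of $X$, let $\gamma=n^{-1/2}$, and start from $(m_1,\lambda_1)=(0,1)$. With $\Pi$ denoting projection, set
$$m_{t+1}=\Pi_K\big[m_t+\gamma(\lambda_t\nabla l(X^t-m_t)-\mathbf 1)\big],\qquad\lambda_{t+1}=\Pi_{[1/4,4]}\big[\lambda_t+\gamma\,\ell(X^t-m_t)\big].$$
Its analysis follows Nemirovski, Juditsky, Lan and Shapiro (2009). We also keep track of the Bregman remainder
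$$\operatorname{Br}(m)=f(m^*)-f(m)-\langle\nabla f(m),m^*-m\rangle\ge0.$$

**Proposition 2.9.** *The average $\hat m=\frac1n\sum_{t\le n}m_t$ satisfies $E[\operatorname{err}(\hat m)]\le C/\sqrt n$. Moreover $\frac1n\sum_{t\le n}E[\operatorname{Br}(m_t)]\le C/\sqrt n$.*

*Proof.* Fix $\lambda\in[\frac14,4]$ and let $V_t=\|m_t-m^*\|^2+(\lambda_t-\lambda)^2$. Then $V_{t+1}\le V_t-2\gamma Y_t+C\gamma^2$, where
$$Y_t=\langle\mathbf 1-\lambda_t\nabla l(X^t-m_t),m_t-m^*\rangle+(\lambda-\lambda_t)\ell(X^t-m_t).$$
We have $|Y_t|\le C$, and the conditional mean of $Y_t$ given the past is $\bar m_t-r+\lambda f(m_t)+\lambda_t\operatorname{Br}(m_t)$. Summing, and bounding the martingale part in $L^2$, we obtain
$$\frac1n\sum_t\big[\bar m_t-r+\lambda f(m_t)+\lambda_t\operatorname{Br}(m_t)\big]\le\Xi_\lambda,$$
with $\Xi_\lambda\ge0$ and $E[\Xi_\lambda]\le C/\sqrt n$. Taking $\lambda=\lambda^*$ and using (1.1) gives the second claim.

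Let $\Xi=\Xi_{1/4}+\Xi_4$. By convexity, $\langle\mathbf 1,\hat m\rangle-r+\lambda f(\hat m)\le\Xi$ for $\lambda=\frac14$ and for $\lambda=4$. Subtracting (1.1) gives $|f(\hat m)|\le4\Xi$, and then $\langle\mathbf 1,\hat m\rangle-r\le2\Xi$. ∎

The second procedure learns the loss on $Q=[-6,6]^d$, which contains $X-K$. It discretizes $x+\nabla l(x)$, in the spirit of the approximation of convex bodies by Dudley (1974) and by Bronshtein and Ivanov (1975). By symmetry, only nondecreasing vectors need to be covered.

**Proposition 2.10.** *With $n$ deterministic evaluations one can construct a convex function $\tilde\ell$, $2$-Lipschitz for $|\cdot|_\infty$, such that $\ell\le\tilde\ell\le\ell+C\delta$ on $Q$.*

*Proof.* We construct such functions $\tilde\ell_j$ with accuracy $\rho_j=26\cdot4^{-j}$, starting from the constant $\tilde\ell_0=13$. Put
$$F_y(x)=\ell(x)+\tfrac12\|x-y\|^2,\qquad M(y)=\min_QF_y.$$
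The function $M$ is permutation invariant. For $x\in Q$, bounding $\ell$ below by its tangent at $x$ gives
$$\ell(x)-\tfrac12\|x+\nabla l(x)-y\|^2\le M(y)-\tfrac12\|x-y\|^2\le\ell(x).\tag{2.6}$$

At level $j\ge1$, take a $2^{-j}$-net $\mathcal Y_j$, for $\|\cdot\|$, of the nondecreasing vectors in $[-6,8]^d$. For each $y\in\mathcal Y_j$, compute a number $\hat M(y)\in[M(y),M(y)+4^{-j}]$. By (2.6), the function
$$U(x)=4^{-j}+\max_{y\in\mathcal Y_j,\ \pi}\big[\hat M(y)-\tfrac12\|x-\pi y\|^2\big]$$
lies between $\ell$ and $\ell+2\cdot4^{-j}$ on $Q$. Let $\tilde\ell_j$ be the supremum of the affine functions with slope in $[\frac12,2]^d$ that lie below $U$ on $Q$. The tangents of $\ell$ are among them, so $\tilde\ell_j$ has the required properties.

We now count evaluations. If $2^j<d$, Theorem 4.2 allows $|\mathcal Y_j|\le e^{C2^j}$, and Theorem 4.3(a) gives each $\hat M(y)$ with $C16^j$ evaluations. The level costs at most $e^{C_12^j}$ for a universal $C_1\ge1$.

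If $2^j\ge d$, rounding the coordinates gives
$$|\mathcal Y_j|\le\binom{14\cdot2^j+d}{d}\le(15e\,2^j/d)^d.$$
Let $\tilde F_y=\tilde\ell_{j-1}+\frac12\|\cdot-y\|^2$. The known convex set $\{x\in Q:\tilde F_y(x)\le\min_Q\tilde F_y+\rho_{j-1}\}$ contains the minimizer of $F_y$, and $F_y$ varies by at most $2\rho_{j-1}$ on it. So Theorem 4.3(b) gives $\hat M(y)$ with $Cd$ evaluations. After enlarging $C_1$, the level costs at most $(C_12^j/d)^d$.

Run the levels with $2^j\le c_1\delta^{-1/2}=c_1\min(d,\log n)n^{1/d}$, where $c_1$ is a small constant. The final accuracy is at most $C\delta$. The levels of the second kind cost at most $2(C_1c_1)^dn\le n/2$ in total.

The levels of the first kind satisfy $C_12^j\le\frac12\log n$. This is clear if $\log n\ge2C_1d$. Otherwise $n^{1/d}\le e^{2C_1}$, and it follows from the choice of $c_1$. Their total cost is at most $2\sqrt n$, which is at most $n/2$ for $n\ge16$. For $n<16$ and $c_1$ small, no level is run. ∎

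### 2.4 Proof of Theorem 2.2

For the deterministic bound, minimize $\bar m+4(E[\tilde\ell(X-m)])^+$ over $K$. This function is within $C\delta$ of $\Phi$, so Lemma 1.3 gives an error of at most $C\delta$.

For the randomized bound, a budget $Cn$ is enough, since multiplying $n$ by a constant changes the rate by a bounded factor. We may assume that $n$ exceeds a universal constant, because $\operatorname{err}(0)\le C$. Proposition 2.9 and Markov's inequality give $e^{\rm ran}\le C/\sqrt n$. This settles the case $d>\log^4n$, in which $\sqrt d\,\delta\ge e^{-2}$.

It remains to reach the error $C\varepsilon$, where
$$\varepsilon=\delta\sqrt{d/n},\qquad d\le\log^4n.$$
Fix the surrogate $\tilde\ell$ of Proposition 2.10, with accuracy $\rho=C\delta\ge\delta$.

#### 2.4.1 First case: $d\ge9$

We use $\tilde\ell$ as a control variate. We cannot simply minimize the resulting sample average, since each of its values costs $n$ evaluations. We therefore split the loss into a tangent and a nonnegative remainder, as Carmon, Livni and Yehudayoff (2023) do in their analysis of empirical risk minimization. A tangent costs one evaluation, and the remainder needs a much smaller sample.

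Since $\delta\ge n^{-2/9}/\log^2n$, we have
$$\frac{d^2\log^2n}{\delta^2\sqrt n}\to0\quad\text{as }n\to\infty,\text{ uniformly in }9\le d\le\log^4n.\tag{2.7}$$
Each of the four steps below uses fresh samples $X^t$. Given that the earlier steps succeeded, each succeeds with probability at least $99\%$.

*Step 1: a base point.* Let $m_0$ be a uniformly chosen iterate from Proposition 2.9. By Markov's inequality, $\operatorname{Br}(m_0)\le C/\sqrt n$. For $x\in[-1,1]^d$ and $m\in K$, put
$$a_x(m)=\ell(x-m_0)-\langle\nabla l(x-m_0),m-m_0\rangle,$$
$$B_x(m)=\ell(x-m)-a_x(m),\qquad D_x(m)=\tilde\ell(x-m)-a_x(m).$$
One evaluation reveals the whole of $a_x$ and of $D_x$. The functions $B_x$ and $D_x$ are convex and $C$-Lipschitz for $|\cdot|_\infty$, and
$$0\le B_x\le D_x\le B_x+\rho\le C.$$
With $m_0$ fixed, write $a=E[a_X]$ and $b=E[B_X]$. Then $f=a+b$ and $b(m^*)=\operatorname{Br}(m_0)$. By (2.7),
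$$E[D_X(m^*)^2]\le2\rho^2+Cb(m^*)\le3\rho^2.$$

*Step 2: a region where the surrogate is nearly affine.* The box $K$ has a $1/n$-net for $|\cdot|_\infty$ with at most $e^{Cd\log n}$ points. Hoeffding's inequality on this net and (2.7) give
$$\sup_K\Big|\frac1n\sum_{t\le n}D_{X^t}^2-E[D_X^2]\Big|\le C\sqrt{\frac{d\log n}n}\le\rho^2.$$
The set
$$\mathcal S=\Big\{m\in K:\ \frac1n\sum_{t\le n}D_{X^t}(m)^2\le4\rho^2\Big\}$$
is compact, convex and known to the algorithm. It contains $m^*$, and $E[D_X(m)^2]\le5\rho^2$ for every $m\in\mathcal S$.

*Step 3: the affine part.* Let $\nu$ be the measure on $\mathcal S$ given by Theorem 4.4. Let $\mathcal P$ be the orthogonal projection of $L^2(\nu)$ onto the affine functions on $\mathcal S$. The function $\tilde a_x=\mathcal P[\tilde\ell(x-\cdot)]$ is known for every $x$, and $\tilde a_x-a_x=\mathcal PD_x$. Consider the unbiased estimator
$$\hat a=E[\tilde a_X]+\frac1n\sum_{t\le n}(a_{X^t}-\tilde a_{X^t}).$$
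It satisfies
$$E\Big[\sup_{\mathcal S}|\hat a-a|^2\Big]\le\frac{d+1}n\,E\Big[\int(\mathcal PD_X)^2\,d\nu\Big]\le\frac{5(d+1)\rho^2}n.$$
By Markov's inequality, $\sup_{\mathcal S}|\hat a-a|\le C\varepsilon$.

*Step 4: the remainder.* Let $n'=\lfloor n/(d\log n)\rfloor$ and $\hat b=\frac1{n'}\sum_{t\le n'}B_{X^t}$. Since $\operatorname{Var}B_X(m)\le Cb(m)$, Bernstein's inequality on the same net gives, throughout $K$,
$$|\hat b-b|\le C\sqrt{\frac{b\,d\log n}{n'}}+C\frac{d\log n}{n'}\le\delta b+C\frac{d^2\log^2n}{\delta n}\le\delta b+\varepsilon.$$
The last inequality uses (2.7).

*Conclusion.* Let $\hat f=\hat a+\hat b/(1-\delta)$, and note that $\delta\le\frac12$. This function is convex on $\mathcal S$, and
$$\hat f\ge f-C\varepsilon\ \text{ on }\mathcal S,\qquad\hat f(m^*)\le C\varepsilon+4\delta b(m^*)\le C'\varepsilon.$$
Minimize $\bar m+4\hat f(m)^+$ over $\mathcal S$ to accuracy $\varepsilon$, using Theorem 4.3(b). The function is bounded by $C$, so this takes $Cd\log n$ steps. Each step costs $n'$ evaluations, and the total is at most $Cn$. With probability at least $96\%$, the output satisfies $\Phi(\hat m)\le r+C\varepsilon$. Lemma 1.3 completes this case.

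#### 2.4.2 Second case: $2\le d\le8$

Constants may now depend on $d$. Write $f(m)=E[\tilde\ell(X-m)]+E[(\ell-\tilde\ell)(X-m)]$. By Hoeffding's inequality, we can estimate $\Phi(m)$ within $t/16$, with failure probability $\beta$, from
$$C\big(1+(\delta/t)^2\log(2/\beta)\big)\tag{2.8}$$
evaluations.

Let $\Lambda_t=\{m\in K:\Phi(m)\le r+t\}$. By convexity,
$$\Lambda_{\alpha t}-m^*\subset\alpha(\Lambda_t-m^*)\qquad\text{for }\alpha\ge1.\tag{2.9}$$
Suppose that we know a convex body $\Gamma$ with
$$\Lambda_t\subset\Gamma\subset K,\qquad\operatorname{vol}\Gamma\le64^d\operatorname{vol}\Lambda_t.\tag{2.10}$$
This holds with $\Gamma=K$ when $t$ is a large constant. We show how to halve $t$ with a bounded number of estimates.

Choose a set $\mathcal N\subset\Gamma$ of bounded size that meets every convex subset of $\Gamma$ of relative volume at least $1024^{-d}$. A grid suffices, because in John's position these subsets have inradius bounded below. By (2.9), $\mathcal N$ meets $\frac34x+\frac14\Lambda_{t/4}$ for every $x\in\Lambda_{t/4}$.

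Estimate $\Phi$ on $\mathcal N$ within $t/16$. Keep the points whose estimate is within $t/2$ of the smallest one, and let $H$ be their convex hull. The smallest estimate lies in $[r-\frac t{16},r+\frac{5t}{16}]$. Hence
$$\mathcal N\cap\Lambda_{t/4}\subset H\subset\Lambda_t.$$
Taking for $x$ the extreme points of $\Lambda_{t/4}$ in a given direction shows that the width of $H$ in that direction is at least half that of $\Lambda_{t/4}$. With (2.9), this gives $\Lambda_t-\Lambda_t\subset8(H-H)$.

For any $x_0\in H$, the body $\Gamma'=K\cap(x_0+8(H-H))$ therefore contains $\Lambda_t$. By Theorem 4.5,
$$\operatorname{vol}\Gamma'\le32^d\operatorname{vol}\Lambda_t\le64^d\operatorname{vol}\Lambda_{t/2}.$$
Thus (2.10) holds for $\Gamma'$ and $t/2$.

Stop after the first stage with $t\le\varepsilon$, and return a point of $H$. There are at most $C\log n$ stages. In the $i$th stage before the last, allow each estimate the failure probability $c2^{-i}$. For $c$ small, all estimates succeed with probability at least $95\%$. By (2.8), the cost is at most
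$$C\log n+Cn\sum_{i\ge0}(i+1)4^{-i}\le C'n.$$
On success the output lies in $\Lambda_\varepsilon$, so its error is at most $\varepsilon$. This proves Theorem 2.2. ∎

## 3 Examples

Under $(\mathcal A_b)$, the two theorems give the following orders, with universal constants.

| Budget | $e^{\rm ran}(n,d)$ | $e^{\rm det}(n,d)$ |
|---|---|---|
| $\log n\le d^{1/4}$ | $n^{-1/2}$ | $(\log n)^{-2}$ |
| $d^{1/4}\le\log n\le d$ | $d^{1/2}\,n^{-1/2}(\log n)^{-2}$ | $(\log n)^{-2}$ |
| $d\le\log n$ | $d^{-3/2}\,n^{-1/2-2/d}$ | $d^{-2}\,n^{-2/d}$ |

### 3.1 Small systems

For $d=2$, the optimal randomized rate is $n^{-3/2}$, and a deterministic method already achieves $n^{-1}$. For $d=10$, the optimal randomized rate is $n^{-7/10}$, while no deterministic method improves on $n^{-1/5}$. These are the two dimensions tested by Kaakaï et al., although their unbounded examples lie outside $(\mathcal A_b)$.

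### 3.2 Large systems

If the budget is bounded by a fixed polynomial in $d$, then $\log n=O(d^{1/4})$. The averaged RM algorithm of Proposition 2.9 is then optimal up to a constant, although it only samples $X$ and its competitors may use the whole law. To gain a factor of order $g$, where $C\le g\le d^{3/2}$, the least budget satisfies $\log n\asymp g^{1/2}d^{1/4}$.

In the worst case over $d$, deterministic methods reach a small error $\varepsilon$ with $\exp(\Theta(\varepsilon^{-1/2}))$ evaluations. Their cost thus stays bounded as the number of institutions grows.

## 4 Appendix

### 4.1 Random signs and covering numbers

**Lemma 4.1.** *Let $\xi,\xi_1,\dots,\xi_p$ be independent and uniform on $\{\pm1\}^J$. Then $E|\xi\cdot a|\ge|a|_2/\sqrt3$ for all $a$, and*
$$E\sup_{|a|_2=1}\Big(E|\xi\cdot a|-\frac1p\sum_i|\xi_i\cdot a|\Big)\le2\sqrt{J/p}.$$

*Proof.* The first bound follows from Hölder's inequality and $E[(\xi\cdot a)^4]\le3|a|_2^4$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the second expression is at most $2E|\frac1p\sum_i\xi_i|_2\le2\sqrt{J/p}$. ∎

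**Theorem 4.2** (van der Vaart and Wellner, 1996, Theorem 2.7.5). *The nondecreasing vectors of $[0,1]^d$ can be covered by $e^{C/t}$ balls of radius $t$ for $\|\cdot\|$, with $C$ independent of $d$.*

### 4.2 Convex minimization and convex geometry

**Theorem 4.3** (see Bubeck, 2015, Theorems 3.2 and 2.1). *Let $F$ be convex on a known compact convex set $\Gamma\subset\mathbb R^d$. From $T$ evaluations of $F$ and a subgradient, one can find a point, and its value, that exceeds $\min_\Gamma F$ by at most:*

- *(a) $C\operatorname{Lip}(F)\operatorname{diam}(\Gamma)/\sqrt T$, by the projected subgradient method;*
- *(b) $(\max_\Gamma F-\min_\Gamma F)(1-1/e)^{T/d}$, by the centre of gravity method in the affine hull of $\Gamma$.*

**Theorem 4.4** (Kiefer and Wolfowitz, 1960). *Every nonempty compact set $\mathcal S\subset\mathbb R^d$ carries a finitely supported probability measure $\nu$ such that $\sup_{\mathcal S}a^2\le(d+1)\int a^2\,d\nu$ for every affine function $a$.*

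**Theorem 4.5** (Rogers and Shephard, 1957). *Every convex body $H\subset\mathbb R^d$ satisfies $\operatorname{vol}(H-H)\le4^d\operatorname{vol}H$.*
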